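\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\US}{\mathcal{U}_{\mathcal{S}}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\lo}{\underline{\delta}}
\newcommand{\up}{\bar{\delta}}
\DeclareMathOperator{\dist}{dist}

\title{Smooth Uncertainty Sets: Worst-Case Scenarios\\ via Counting Tight Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goldberg, Poss and Shtern showed that a linear function in which one coefficient is
opposite in sign to all the others is maximized over an $n$-dimensional smooth uncertainty
set at one of $n$ explicit scenarios. We give a short proof that needs no auxiliary
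lemmas. We relax the set to a polyhedron with at most $2n-1$ inequalities, and read off
the scenarios from the fact that $n$ of these are tight at a vertex. We also correct the
resulting compact reformulation of the robust constraint and show that none of its
distinct scenarios can be dropped in general.
\end{abstract}

\section{Introduction}\label{sec:intro}

In robust optimization, a constraint must hold for every value of an uncertain parameter
in a given set. Such a constraint is particularly easy to impose when a worst case can
always be found in a short list of scenarios that does not depend on the decision. This
paper concerns such a list for parameters whose neighboring components take similar
values.

Write $[n]=\{1,\dots,n\}$, and let $G=([n],E,\gamma)$ be an undirected graph with edge
weights $\gamma_{kl}\geq0$. Given $\hat\delta\in\R^n$ and radii $\gamma_{kk}\geq 0$, put
$a_k=\hat\delta_k-\gamma_{kk}$ and $b_k=\hat\delta_k+\gamma_{kk}$. The \emph{smooth
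uncertainty set} of \citet{GPS} is
\[
\US=\{\delta\in\R^n:\ a\leq\delta\leq b,\quad
|\delta_k-\delta_l|\leq\gamma_{kl}\ \ \forall\{k,l\}\in E\},
\]
which we assume to be nonempty. For decisions $(x,y)$ in an arbitrary set $\Z$, the robust
constraint of interest is
\begin{equation}\label{eq:robust}
\delta^\top Cx+d^\top y\leq c,\qquad\forall\delta\in\US.
\end{equation}
The main structural result of \citet{GPS} is their Proposition~13, which describes a worst
case of \eqref{eq:robust} when one component of $Cx$ is nonnegative and the rest are
nonpositive, or vice versa. Their Corollary~5 turns this description into $n$ linear
inequalities. These are the results treated here; the probability bounds and algorithms of
that paper are separate contributions. We refer to its October 2025 version.

The closest earlier result is due to \citet[Theorem~6]{GLS}, who handle constraints with
two uncertain coefficients and metric weights. They determine the two-dimensional
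projections of the set and inspect the vertices of these polygons. For general $n$, the
only proof we know is that of \citet{GPS}. It rests on three preliminary results:
invariance of $\US$ under metric closure, a formula for its coordinate projections imported
from \citet{GLS}, and membership of two extremal vectors in $\US$. It then constructs a
curve in $\US$, shows that maximizing along the curve loses nothing, trims the parameter
interval, and examines the endpoints and breakpoints of a piecewise linear function.

Our proof uses a single relaxation of $\US$, in which every variable but one occurs in at
most two inequalities. The two cases of the theorem are the two ways in which $n$ of the
inequalities can be tight at a vertex. This replaces the curve and its analysis, and the
projections of $\US$ need not be known. What remains of the original argument is one
feasibility check, based on the fact that a maximum of Lipschitz functions is Lipschitz.
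That device appears in both papers above and goes back to \citet{McShane}. Two other
ingredients are also classical: tightening bounds by shortest paths \citep{DMP}, and keeping
only the distances from positive to negative coordinates, which is the dual form of the
usual reduction of transshipment to transportation.

Section~\ref{sec:adv} contains the proof. Section~\ref{sec:ref} derives the reformulation
of \eqref{eq:robust}, and Section~\ref{sec:concl} concludes.

\section{Exact Compact Reformulations}

Let $\dist(i,k)$ be the length of a shortest path between $i$ and $k$ in $G$, with
$\dist(k,k)=0$ and $\dist(i,k)=\infty$ if there is no path. As in \citet{GPS}, define
\begin{equation}\label{eq:bars}
\lo_k=\max_{i\in[n]}\{a_i-\dist(i,k)\},\qquad
\up_k=\min_{i\in[n]}\{b_i+\dist(i,k)\}.
\end{equation}
Adding the edge constraints along a shortest path shows that every $\delta\in\US$ satisfies
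\begin{equation}\label{eq:valid}
|\delta_i-\delta_k|\leq\dist(i,k)\quad\forall i,k\in[n],
\qquad\text{and hence}\qquad a\leq\lo\leq\delta\leq\up\leq b.
\end{equation}

The only result we quote is the fundamental theorem of linear programming
\citep[Chapter~2]{BT}: if a nonempty polyhedron in $\R^n$ contains no line, then a linear
function bounded above on it attains its maximum at a \emph{vertex}, that is, at a point of
the polyhedron where $n$ linearly independent defining inequalities are tight.

\subsection{The Adversarial Problem}\label{sec:adv}

Taking $s=Cx$ in the following statement gives Proposition~13 of \citet{GPS}. Two misprints
in its second part have been corrected; see Example~\ref{ex}.

\begin{proposition}\label{prop:main}
Let $s\in\R^n$ and $j\in[n]$.
\begin{enumerate}[label=(\roman*)]
\item If $s_j\geq0$ and $s_k\leq0$ for all $k\neq j$, then $s^\top\delta$ has a maximizer
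$\delta'$ over $\US$ such that
\begin{equation}\label{eq:max}
\delta'_k=\max\{\lo_k,\ \delta'_j-\dist(j,k)\},\qquad k\neq j,
\end{equation}
and either (a) $\delta'_j=\up_j$, or (b) $\delta'_l=\lo_l$ and
$\delta'_j=\lo_l+\dist(j,l)<\up_j$ for some $l\neq j$.
\item If $s_j\leq0$ and $s_k\geq0$ for all $k\neq j$, then $s^\top\delta$ has a maximizer
$\delta'$ over $\US$ such that
\begin{equation}\label{eq:min}
\delta'_k=\min\{\up_k,\ \delta'_j+\dist(j,k)\},\qquad k\neq j,
\end{equation}
and either (a) $\delta'_j=\lo_j$, or (b) $\delta'_l=\up_l$ and
$\delta'_j=\up_l-\dist(j,l)>\lo_j$ for some $l\neq j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Replacing $(\hat\delta,s)$ by $(-\hat\delta,-s)$ turns $(\US,\lo,\up)$ into
$(-\US,-\up,-\lo)$ and exchanges the two parts, so it suffices to prove (i).

\smallskip\noindent\textbf{Relaxation.}
By \eqref{eq:valid}, $\US$ lies in the polyhedron $P$ defined by one upper bound and $n-1$
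pairs of lower bounds,
\[
\delta_j\leq\up_j,\qquad\qquad
\delta_k\geq\lo_k\quad\text{and}\quad\delta_k\geq\delta_j-\dist(j,k),\qquad k\neq j,
\]
where inequalities with an infinite distance are omitted. Each coordinate is bounded on one
side, so $P$ contains no line, and $s^\top\delta\leq s_j\up_j+\sum_{k\neq j}s_k\lo_k$ on
$P$. Thus some vertex $\delta'$ maximizes $s^\top\delta$ over $P$.

\smallskip\noindent\textbf{Counting.}
For $k\neq j$, the variable $\delta_k$ occurs only in its own pair, so one member of that
pair is tight at the vertex $\delta'$. This is \eqref{eq:max}, and it accounts for $n-1$
tight inequalities. A vertex has at least one more. If the upper bound is tight, we have
(a). Otherwise both members of some pair $l$ are tight, and we have (b).

\smallskip\noindent\textbf{Feasibility.}
It remains to show that $\delta'\in\US$. We have $\delta'_j\geq\lo_j$: in case (a) by
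\eqref{eq:valid}, and in case (b) because \eqref{eq:bars} and the triangle inequality give
$\lo_j\leq\lo_l+\dist(j,l)$. Hence \eqref{eq:max} also holds for $k=j$, and $\delta'$ is a
componentwise maximum of vectors $u$ of the form $u_k=\text{const}-\dist(i,k)$. Each such
$u$ satisfies $u_k\leq u_{k'}+\gamma_{kk'}$ whenever $\{k,k'\}\in E$, and therefore so does
their maximum. Finally, $\delta'_k\geq\lo_k\geq a_k$, and both terms in \eqref{eq:max} are
at most $b_k$: the first by \eqref{eq:valid}, and the second because
$\delta'_j\leq\up_j\leq b_k+\dist(j,k)$.
\end{proof}

\begin{remark}
Omitting the second term of \eqref{eq:max} from the feasibility step shows that
$\lo\in\US$, and by symmetry $\up\in\US$. By \eqref{eq:valid}, $\lo$ is then a worst case
for every $s\leq0$, and $\up$ for every $s\geq0$. This recovers the other compact
reformulation of \citet[Proposition~12]{GPS}.
\end{remark}

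\subsection{Reformulating the Robust Constraint}\label{sec:ref}

The vectors described in each part of Proposition~\ref{prop:main} do not depend on $s$, so
they can be listed in advance. Let $C_k$ denote the $k$th row of $C$.

\begin{corollary}\label{cor}
In each of the following situations, for $(x,y)\in\Z$, constraint \eqref{eq:robust} holds
if and only if
\[
(v^l)^\top Cx+d^\top y\leq c,\qquad l\in[n].
\]
\begin{enumerate}[label=(\roman*)]
\item On $\Z$ we have $C_jx\geq0$ and $C_kx\leq0$ for all $k\neq j$. Here $v^j_j=\up_j$,
$v^l_j=\min\{\up_j,\lo_l+\dist(j,l)\}$ for $l\neq j$, and the other components of each
$v^l$ are obtained from its $j$th by \eqref{eq:max}.
\item On $\Z$ we have $C_jx\leq0$ and $C_kx\geq0$ for all $k\neq j$. Here $v^j_j=\lo_j$,
$v^l_j=\max\{\lo_j,\up_l-\dist(j,l)\}$ for $l\neq j$, and the other components of each
$v^l$ are obtained from its $j$th by \eqref{eq:min}.
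\end{enumerate}
\end{corollary}

\begin{proof}
The $v^l$ are exactly the vectors of the forms (a) and (b) in the corresponding part of
Proposition~\ref{prop:main}, so one of them is a worst case. All of them lie in $\US$,
since the feasibility step uses only the form of $\delta'$.
\end{proof}

Corollary~5 of \citet{GPS} omits the truncation of $v^l_j$ at $\up_j$ or $\lo_j$, which is
present in the two-coefficient formulation of \citet[constraint~(10d)]{GLS}. The next
example shows that the truncation is needed, and explains the correction to
Proposition~\ref{prop:main}(ii).

\begin{example}\label{ex}
Let $n=2$, $j=1$, $a=(0,1)$, $b=(1,2)$ and $\gamma_{12}=1$. Then $\US$ is the triangle with
vertices $(0,1)$, $(1,1)$ and $(1,2)$, and $\lo=a$, $\up=b$. For $x\geq0$, the robust
constraint $\delta_1x_1-\delta_2x_2\leq0$ amounts to $x_1\leq x_2$. Without truncation we
would have $v^2=(2,1)\notin\US$, and the inequality $2x_1\leq x_2$ would exclude the
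feasible point $x=(1,1)$.

Next take $s=(-2,1)$, whose unique maximizer over $\US$ is $(0,1)$. Proposition~13(ii) of
\citet{GPS} prints $\up_j+\dist(j,k)$ in place of $\lo_j+\dist(j,k)$ in case (a), so its
candidates would be $(0,2)$ and $(1,2)$. It also prints a maximum in place of a minimum in
case (b). Our part (ii) is the mirror image of part (i), as their proof intends.
\end{example}

\begin{remark}
No $v^l$ is superfluous, apart from repetitions. In case (i), $v^l$ lies in $P$, and the
inequalities tight at it determine first its $j$th component and then the others. Let $s$
be the sum of their outer normals, each of which is $e_j$, $-e_k$ or $e_j-e_k$ with
$k\neq j$, where $e_k$ is the $k$th unit vector. Then $s$ has the signs required in (i), and
$v^l$ is its unique maximizer over $P$, hence over $\US$. So any subset of $\US$ that
contains a worst case for every such $s$ contains all the $v^l$. Case (ii) is symmetric.
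The $n$ scenarios can be distinct: for the box $[0,n]^n$ and a star with center $j=n$ and
edge weights $\gamma_{nl}=l$ for $l<n$, case (i) gives $v^l_n=l$ for all $l\in[n]$.
\end{remark}

\section{Summary and Conclusion}\label{sec:concl}

When one coefficient is opposite in sign to the others, the worst-case scenarios of
\citet{GPS} are the vertices of a polyhedron defined by one bound and $n-1$ pairs of
inequalities. A count of tight inequalities identifies them, and one check places them in
the smooth uncertainty set. The argument applies to every nonempty smooth uncertainty set,
including those with disconnected graphs or zero weights, and replaces the robust constraint
by at most $n$ linear inequalities with no additional variables.

\end{document}
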